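# A Ground-State Law for the Large-Battery Throughput Loss of Energy Harvesting Nodes with Renewal Arrivals, under a Doubling Condition on the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—A node that knows the distribution of the time to its next energy arrival can optimize a single epoch by water-filling. We show that this problem, with a price on leftover energy, also determines the long-term optimum when the battery capacity $B$ is large. We consider a Gaussian channel, renewal arrivals and independent i.i.d. amounts. Intervals and amounts have finite means, are not both deterministic, and obey a doubling condition that covers light and regularly varying tails. The optimal online throughput loss is then asymptotic to the lowest eigenvalue of a Schrödinger operator on $[0,B]$, whose potential is the single-epoch value plus an overflow term. We also find the exact asymptotic loss when the next arrival time, or the whole future, is known. For amounts with finite third moment and an interval tail $ct^{-\alpha}$, three regimes appear. If $\alpha>3$, the loss is of order $B^{-2}$ and knowing the next arrival time does not change its constant. If $\alpha=3$, the online constant involves a zero of a Bessel function. If $1<\alpha<3$, the loss is of order $B^{1-\alpha}$, and the next arrival time is asymptotically as valuable as the whole future.

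## I. INTRODUCTION

A harvesting node with unlimited storage can approach the throughput of a node supplied at constant power. The design questions are how much a finite battery loses against this limit, and how much of the loss a forecast would recover.

When all arrivals are known in advance, the optimal schedule is a shortest path between two energy curves [2], [3]. For causal policies and Poisson arrivals, optimality leads to a nonlinear equation [4]. For i.i.d. arrivals in slotted time, simple policies are within a constant gap and a constant factor of the optimum [5], [6]. Such guarantees do not resolve a loss that vanishes as the battery grows.

The large-battery regime is studied in [7], where a loss of order $(\log B)^2/B^2$ is achieved under an exponential moment assumption. Inverse-square tradeoffs are known in buffer control [8], [9]. For a path that must stay in a strip around a Brownian motion, the sharp quadratic cost has constant $\pi^2$ in the causal case [10] and $\pi^2/6$ in the non-causal case [11]. These models exclude the long droughts produced by heavy-tailed intervals. Heavy-tailed loss rates are known for buffers without control [12].

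General renewal arrivals are considered in [1]. That work finds the power profile that maximizes the expected information sent in one epoch, and compares it with an ideal node that knows when the epoch ends. It assumes nothing about the amounts, and therefore leaves aside the long-term optimum.

Here we take i.i.d. amounts with a known law and connect the single-epoch problem to the long-term one. Under the finite-mean and doubling assumptions of Section II, Theorem 1 identifies the asymptotic loss of online and ideal nodes with a ground-state energy. Theorem 2 gives the offline loss. Neither requires a finite variance. For amounts with finite third moment, Corollary 1 exhibits a transition at tail exponent three. Corollary 2 shows, without the doubling assumption, exactly when the inverse-square law holds.

The link between average-cost control and principal eigenvalues is classical [13], and our light-tailed constants agree with the Brownian ones of [10], [11]. The new elements are the water-filling potential and the proof that one formula holds through the diffusive, critical and heavy-tailed regimes.

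Throughout, $x^+=\max\{x,0\}$, and $f\sim g$ means $f/g\to1$. The letters $C$ and $K$ denote constants that do not depend on $B$ and may change from line to line.

## II. SYSTEM MODEL

Energy arrives at the instants $\tau_j=\ell_1+\dots+\ell_j$. The epoch durations $\ell_j>0$ are i.i.d., with survival function $S(t)=\mathbb P(\ell>t)$ and finite mean $\eta$. The amounts $Y_j\ge0$ are i.i.d., independent of the durations, and have mean $\mu\eta\in(0,\infty)$. We assume that $\ell$ and $Y$ are not both deterministic, and write

$$X=Y-\mu\ell,\qquad Z=Y+\mu\ell .$$

The battery starts at $b_0=0$. In epoch $j$ the node uses a profile $p_j(t)\ge0$ with $\int_0^{\ell_j}p_j\le b_{j-1}$, after which

$$b_j=\min\Big\{B,\ b_{j-1}-\int_0^{\ell_j}p_j+Y_j\Big\}.\tag{1}$$

Let $w_j$ be the energy discarded by this minimum. We consider three classes of policies.

- An *online* policy chooses $p_j$ from the past. This loses no generality, since within an epoch a causal node learns only that the epoch has not ended.
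- An *ideal* policy also knows $\ell_j$, as does the benchmark of [1].
- An *offline* policy knows all durations and amounts.

With unit noise power, the rate is $r(p)=\ln(1+p)$; division by $2\ln2$ gives bits per channel use. The throughput of a policy is $\liminf_n (n\eta)^{-1}\mathbb E\int_0^{\tau_n}r(p)$. We denote by $\Delta_{\rm on}(B)$, $\Delta_{\rm id}(B)$ and $\Delta_{\rm off}(B)$ the difference between $r(\mu)$ and the optimal throughput in each class.

Put $\theta=1/(1+\mu)$ and

$$g(p)=r(\mu)+\theta(p-\mu)-r(p)\ge0 .\tag{2}$$

By conservation of energy, the loss of any policy equals

$$\limsup_{n\to\infty}\frac1{n\eta}\sum_{j=1}^n\mathbb E[G_j+\theta w_j],\qquad G_j=\int_0^{\ell_j}g(p_j).\tag{3}$$

The scale of the loss will be given by

$$N(x)=a(x)^2+Q(x),\qquad a(x)=\mathbb E\min\{Z,Z^2/x\},\qquad Q(x)=\mathbb E(Z-x)^+ .\tag{4}$$

The function $N$ is positive, non-increasing, and tends to zero. Our *doubling condition* is that, for some $C_0$,

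$$N(x/2)\le C_0N(x)\qquad\text{for all }x>0 .\tag{5}$$

We always have $a(x/2)\le2a(x)$, and $a(x)\ge a(1)/x$ for $x\ge1$. Hence (5) holds whenever each of $\ell$ and $Y$ has a tail that is either $O(x^{-3})$ or regularly varying. Under (5),

$$\mathbb E\min\{Z^2,x^2\}\le x\sqrt{N(x)},\qquad \mathbb E[Z;Z>x]\le2Q(x/2)\le CN(x).\tag{6}$$

## III. TRANSMIT POWER OPTIMIZATION

### A. Single-epoch optimization

For a budget $b>0$, define

$$W(b)=\frac1\eta\inf\Big\{\mathbb E\int_0^\ell g(p):\ \int_0^\ell p\le b\ \text{a.s.}\Big\},\tag{7}$$

where the profile is deterministic. Let $W^\circ(b)$ be the same infimum over profiles that may depend on $\ell$. Problem (7) amounts to maximizing $\mathbb E\int_0^\ell[r(p)-\theta p]$. It is thus the problem of [1], with unspent energy credited at the price $\theta$. We also need the overflow cost

$$U(x)=\frac\theta\eta\,\mathbb E(Y-x)^+ .$$

**Lemma 1:** The value $W(b)$ is attained by

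$$p_b(t)=\Big(\frac{S(t)}{\theta S(t)+\lambda}-1\Big)^+\quad\text{on }\{S>0\},\tag{8}$$

where $\lambda\ge0$ is the least value that makes this profile feasible. The value $W^\circ(b)$ is attained by $p_b=\min\{\mu,b/\ell\}$. Both $W$ and $W^\circ$ are convex and non-increasing, and

$$C^{-1}\mathbb E(\mu\ell-2b)^+\le W^\circ(b)\le W(b)\le C\,\mathbb E(\mu\ell-b)^+ .\tag{9}$$

In both cases $0\le p_b\le\mu$ and $\mathbb E\int_0^\ell(\mu-p_b)\le CQ(b/2)$.

*Proof:* Profile (8) minimizes $S(t)g(p)+\lambda p$ pointwise. Its integral is finite and continuous for $\lambda>0$, and increases to $\mu\operatorname{ess\,sup}\ell$ as $\lambda\downarrow0$. So either $\lambda=0$ or the budget is met exactly, which proves optimality. Jensen's inequality settles the ideal case. Convexity follows from that of $g$.

For the upper bound in (9), use power $\mu$ until the budget is exhausted. For the lower bound, note that $g(b/\ell)\ge g(\mu/2)$ when $\mu\ell>2b$.

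The last claim is immediate in the ideal case. In the online case, $-\lambda/\eta$ is a subgradient of $W$ at $b$, so $\lambda b\le2\eta W(b/2)\le CQ(b/2)$. By (8), $S(\mu-p_b)\le\lambda/\theta^2$. Integrate this bound over $t\le b/\mu$, and integrate $S(\mu-p_b)\le\mu S$ over $t>b/\mu$. ∎

In particular, (9) gives

$$Q(4B)\le C\,[W^\circ(B)+U(B)].\tag{10}$$

### B. Long-term optimization

Define

$$v_B=\frac1\eta\,\mathbb E\min\{X^2,B^2\},\qquad \kappa_B=\frac{\theta^2v_B^2}{2}.$$

Let $\Lambda(B)$ be the lowest Dirichlet eigenvalue of the operator

$$-\kappa_B\frac{d^2}{db^2}+W(b)+U(B-b)\qquad\text{on }(0,B).\tag{11}$$

Define $\Lambda^\circ(B)$ in the same way, with $W^\circ$ in place of $W$.

**Theorem 1:** In the model of Section II, assume (5). As $B\to\infty$,

$$\Delta_{\rm on}(B)\sim\Lambda(B),\qquad \Delta_{\rm id}(B)\sim\Lambda^\circ(B),$$

and both losses are of exact order $N(B)$.

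*Proof:* We treat online policies. The same proof applies to ideal policies, with $W^\circ$ replacing $W$ and profiles allowed to depend on $\ell$. From now on, $N$ without an argument means $N(B)$.

*Step 1: Rescaling.* It suffices to show that every sequence $B\to\infty$ has a subsequence along which $\Delta_{\rm on}/N$ and $\Lambda/N$ have the same finite positive limit.

By (6), the numbers $k_B=\sqrt{\kappa_B}/(B\sqrt N)$ are bounded. By (5) and (9), the convex functions $W(Bs)/N$ and $U(Bs)/N$ are locally bounded on $s>0$, uniformly in $B$. Pass to a subsequence along which $k_B\to k$ and these functions converge locally uniformly to $\bar W$ and $\bar U$. Put $V(s)=\bar W(s)+\bar U(1-s)$ and

$$L=\inf\Big\{\int_0^1\big(k^2\varphi'^2+V\varphi^2\big):\ \varphi\in H^1_0(0,1),\ \int_0^1\varphi^2=1\Big\}<\infty .\tag{12}$$

Compactly supported functions give the same infimum, as one sees by normalizing $(|\varphi|-\epsilon)^+$. Therefore $\limsup\Lambda/N\le L$. If $k=0$, then $L=\inf V$.

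We have $L\ge\pi^2k^2+\bar W(1)+\bar U(1)$. Thus $L>0$ follows from the implication

$$k=0\ \Longrightarrow\ \liminf\,[W^\circ(B)+U(B)]/N>0 .\tag{13}$$

To prove it, choose $t_1$ above the medians of $Y$ and $\mu\ell$. Independence gives $\mathbb P(Z>2t+2t_1)\le2\mathbb P(|X|>t)$, so $\mathbb E\min\{Z^2,B^2\}\le Cv_B$ for $B\ge1$. If $k=0$, it follows that

$$a(B)=\mathbb E\min\{Z^2,B^2\}/B+Q(B)=o(\sqrt N).$$

Then $Q(4B)\ge C_0^{-2}N-o(N)$, and (10) gives (13).

*Step 2: Expansion over one epoch.* For a profile $p$, write

$$G=\int_0^\ell g(p),\qquad \zeta=\int_0^\ell(\mu-p),\qquad \xi=X+\zeta .$$

From level $b$, a feasible profile leads to $b'=\min\{B,b+\xi\}$ and discards $w=(b+\xi-B)^+$. For $h$ bounded on $[0,B]$, let

$$D(b,p)=\mathbb E[G+\theta w+h(b')]-h(b).$$

The increments of $h$ telescope in (3). A lower bound on $D/\eta$ for all $b$ and all feasible $p$ is therefore a lower bound on $\Delta_{\rm on}$. An upper bound for one measurable choice of profile at each $b$ is an upper bound on $\Delta_{\rm on}$.

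Since $|p-\mu|\le C(\sqrt{g(p)}+g(p))$, the Cauchy–Schwarz inequality gives, for every $t_0\ge0$,

$$\int_{\min\{t_0,\ell\}}^\ell|\mu-p|\le C\Big(\sqrt{(\ell-t_0)^+G}+G\Big).\tag{14}$$

By (5) and (6), we can choose $\rho_B\to0$ so slowly that

$$\mathbb E[Z;Z>\rho_BB]=o(\sqrt N).\tag{15}$$

Let $f$ be bounded and Lipschitz on $\mathbb R$, uniformly in $B$, and let $h'(x)=\theta\sqrt{2N}f(x/B)$. We claim that, uniformly over $b=sB$ and over profiles with $\mathbb EG\le KN$, feasible or not,

$$\mathbb Eh(b+\xi)-h(b)=h'(b)\,\mathbb E\zeta+\eta Nk\,\langle f'\rangle_s+o(N).\tag{16}$$

Here $\langle f'\rangle_s$ lies between the essential infimum and supremum of $f'$ on $[s-\rho_B,s+\rho_B]$.

To see this, put $m=\min\{1,(|X|+|\zeta|)/B\}$. Then

$$|h(b+X+\zeta)-h(b+X)-h'(b)\zeta|\le C\sqrt N\,|\zeta|\,m .$$

We have $\mathbb Em\le C/B$, so $\mathbb E[\ell m^2]\to0$ uniformly because $\ell$ is integrable. By (14) and Cauchy–Schwarz, $\mathbb E[|\zeta|m]=o(\sqrt N)$.

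Since $\mathbb EX=0$, it remains to average $R=h(b+X)-h(b)-h'(b)X$. The event $|X|>\rho_BB$ contributes $o(N)$, by (15) and $|R|\le C\sqrt N|X|$. On its complement we use

$$R=\theta\sqrt{2N}\,\frac{X^2}{B}\int_0^1(1-t)f'(s+tX/B)\,dt .$$

Finally, (15) gives $\mathbb E[X^2;|X|\le\rho_BB]=\eta v_B+o(B\sqrt N)$. This proves (16).

*Step 3: Lower bound.* Fix a small $\rho>0$ and put $V_\rho(s)=\bar W(s+2\rho)+\bar U(1-s+2\rho)$.

If $k>0$, let $L_\rho$ and $\varphi>0$ be the lowest Dirichlet eigenvalue and eigenfunction of $-k^2d^2/ds^2+V_\rho$ on $(-\rho,1+\rho)$. Set $f=-k\varphi'/\varphi$ on $[-\rho/2,1+\rho/2]$, and extend it by constants. If $k=0$, set $f=0$ and $L_\rho=\min_{[0,1]}V_\rho$. In both cases

$$kf'-f^2+V_\rho\ge L_\rho\qquad\text{on }[0,1].\tag{17}$$

Moreover, $\liminf_{\rho\to0}L_\rho\ge L$. For $k>0$, the normalized eigenfunctions are bounded in $H^1$. Along subsequences they converge weakly and uniformly to an admissible function in (12), and we apply lower semicontinuity and Fatou's lemma. For $k=0$, continuity gives $V_\rho(s)\ge V(s+2\rho)-o(1)$ uniformly for $s\le1/2$ as $\rho\to0$. The case $s\ge1/2$ is symmetric.

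For $\varphi\in H_0^1(0,1)$, expanding $\int(k_B\varphi'+f\varphi)^2\ge0$ gives

$$\int k_B^2\varphi'^2\ge\int(k_Bf'-f^2)\varphi^2 .$$

The rescaled potential of (11) is at least $V_\rho-o(1)$. Hence (17) yields $\liminf\Lambda/N\ge L_\rho$, and so $\Lambda/N\to L$.

Now build $h$ from $f$ as in Step 2. Since $h(b')\ge h(b+\xi)-C\sqrt Nw$,

$$D\ge\mathbb EG+(\theta-o(1))\mathbb Ew+\mathbb Eh(b+\xi)-h(b).$$

For any profile, (14) and $\mathbb E|R|\le C\sqrt Na(B)\le CN$ show that $D\ge\frac12\mathbb EG-CN$ for large $B$. Thus $D\ge\eta LN$ if $\mathbb EG>KN$ with $K$ large. Otherwise (16) applies. We set $t_0=2\rho B/\mu$ and bound three contributions.

- *Before $t_0$.* Pointwise minimization gives $g(p)+h'(b)(\mu-p)\ge-Nf(s)^2-o(N)$. This part contributes at least $-\eta Nf(s)^2-o(N)$.
- *After $t_0$.* By (14), the term $h'(b)(\mu-p)$ contributes $o(N)$. The term $g(p)$ contributes at least $\eta W(b+2\rho B)$, because replacing $p$ by $\mu$ before $t_0$ gives a feasible profile for that budget.
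- *Overflow.* The energy spent has bounded mean, so it is at most $2\rho B$ with probability $1-o(1)$. It is independent of $Y$, so $\theta\mathbb Ew\ge(1-o(1))\,\eta\, U(B-b+2\rho B)$.

Adding these bounds and using (17), we obtain $D\ge\eta N(L_\rho-o(1))$. Letting $\rho\to0$ gives $\liminf\Delta_{\rm on}/N\ge L$.

*Step 4: Upper bound near an empty or full battery.* Fix $\epsilon>0$. There are $\delta>0$ and a $C^1$ function $f$ on $(\delta,1-\delta)$, tending to $-\infty$ at $\delta$ and to $+\infty$ at $1-\delta$, such that

$$kf'-f^2+V\le L+\epsilon .\tag{18}$$

For $k>0$, take $f=-k\varphi'/\varphi$, where $\varphi$ is the ground state of $-k^2d^2/ds^2+V$ on $(\delta,1-\delta)$ and $\delta$ is small. For $k=0$, choose $s_0$ with $V(s_0)<L+\epsilon$, and take $f(s)=K(s-s_0)/[(s-\delta)(1-\delta-s)]$ with $\delta$ small and $K$ large.

Set $f=-\infty$ on $[0,\delta]$ and $f=+\infty$ on $[1-\delta,1]$. For constants $x_0$ and $A$ chosen below, define

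$$q(x)=\sqrt{N(x+x_0)},\qquad \beta(s)=\frac{A\,q(B\min\{s,1-s\})}{\theta\sqrt{2N}},\qquad F=\max\{-\beta,\min\{f,\beta\}\}.$$

Let $h'(b)=\theta\sqrt{2N}F(b/B)$ on $[0,B]$, and extend $h'$ by constants. Then $|h'|\le Aq(0)$ everywhere, $h'(b)=-Aq(b)$ on $[0,\delta B]$, and $h'(b)=Aq(B-b)$ on $[(1-\delta)B,B]$. Since $|a'(x)|\le a(x)/x$ and $|Q'(x)|\le CN(x)/x$, we have almost everywhere

$$|q'(x)|\le Cq(x)/(x+x_0).\tag{19}$$

Suppose that $x=\min\{b,B-b\}\le\delta B/4$, and write $y=x+x_0$ and $q=q(x)$. Until the battery is empty, use the constant power $p=\mu-Mq$ if $b<B/2$, and $p=\mu+Mq$ otherwise. Given the constant $M$, we take $x_0$ so large that $q(0)\le1$ and $Mq(0)\le\mu/2$. Put $\xi_0=Y-p\ell$, so that $|\xi_0|\le2Z$, and let $\sigma=(p\ell-b)^+$ be the shortage.

We have $\mathbb E\sigma\le2Q(x/2)$ and $\mathbb Ew\le Q(x)$, while (5) gives $Q(x/2)\le C(x_0)q^2$. Hence

$$\mathbb E[G+\theta w]\le C(x_0,M)q^2 .$$

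Next, $b'=\min\{B,b+\xi_0+\sigma\}$, and $b+\xi_0+\sigma=Y$ when $\sigma>0$. The function $h$ increases beyond $B$ and decreases below $\delta B$. Therefore

$$h(b')\le h(b+\xi_0)+A\sigma\mathbf 1\{Y>\delta B\}.$$

By independence, the last term has mean at most $q^2$ for large $B$.

Now expand $h(b+\xi_0)-h(b)$. The linear term has mean $-\eta MAq^2$. By (19) and (5), the remainder is at most $CAq\,\xi_0^2/y$ when $|\xi_0|\le y/2$. It is always at most $2A|\xi_0|$. By (6), its mean is thus at most $C_1Aq^2$, where $C_1$ does not depend on $M$, $x_0$ or $A$. Altogether,

$$D\le\big[C(x_0,M)+1+C_1A-\eta MA\big]q^2 .$$

Choose $M=(C_1+1)/\eta$, then $x_0$, and then any sufficiently large $A$. We obtain $D\le0$ at all these levels.

*Step 5: Upper bound in the interior.* On $I=[\delta/8,1-\delta/8]$ and for large $B$, we have $A/(\sqrt2\theta)\le\beta\le C(\delta)A$ and $|\beta'|\le C\beta/\delta$. After enlarging $A$, it follows that $k|\beta'|-\beta^2+V\le0$ on $I$. Hence $F$ satisfies (18) almost everywhere on $I$. It is also bounded and Lipschitz there, uniformly in $B$.

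For $b=sB$ with $\min\{s,1-s\}>\delta/4$, use the rescaled single-epoch profile

$$p=\Big(1-\frac u\mu\Big)p_{\tilde b},\qquad u=-\frac{h'(b)}{\theta^2}=O(\sqrt N),\qquad \tilde b=\frac b{1-u/\mu}.\tag{20}$$

It is feasible, and $|\xi|\le2Z$. Put $e=\mu-p_{\tilde b}$, so that $\mathbb E\int_0^\ell e=O(N)$ by Lemma 1. Taylor's formula gives

$$g(p)\le g(p_{\tilde b})+\theta^2u^2/2+C(|u|e+|u|^3).$$

Consequently

$$\mathbb EG\le\eta W(\tilde b)+\eta\theta^2u^2/2+o(N),\qquad \mathbb E\zeta=\eta u+O(N),\qquad \theta\mathbb Ew\le\eta U(B-b).$$

Let $\tilde h$ be the $C^1$ function that equals $h$ on $BI$ and is affine on either side. Then $h(b')=\tilde h(b+\xi)$ unless $|\xi|>\delta B/8$, an event of probability $O(N/B)$. On that event the difference is at most

$$2A\int_0^Bq+C\sqrt N|\xi|=o(B)+C\sqrt N|\xi| .$$

By (6), replacing $h(b')$ by $\tilde h(b+\xi)$ therefore changes $D$ by $o(N)$.

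Apply (16) to $\tilde h$, and note that $\theta^2u^2/2+h'(b)u=-NF(s)^2$. Since $F$ and $V$ are Lipschitz on $I$, uniformly in $B$, (18) gives

$$D\le\eta N\big[k\langle F'\rangle_s-F(s)^2+V(s)+o(1)\big]\le\eta N\,[L+\epsilon+o(1)].$$

Together with Step 4, this proves $\limsup\Delta_{\rm on}/N\le L+\epsilon$ for every $\epsilon>0$. ∎

### C. Offline optimization

An offline node can fill its battery before a drought and empty it before a large arrival. The three costs that interact in (11) then separate.

**Theorem 2:** Under the assumptions of Theorem 1, as $B\to\infty$,

$$\Delta_{\rm off}(B)\sim\frac{\pi^2\kappa_B}{6B^2}+W^\circ(B)+U(B).\tag{21}$$

*Proof:* We work along a subsequence on which $k_B\to k$. By (13), it suffices to prove (21) with an additive error $o(N)$.

*Step 1: Reduction to constant powers.* We first verify the classical fact that an optimal schedule for $n$ epochs also maximizes $\int\min\{p,u\}$ for every $u>0$. An optimal schedule exists and is constant on each epoch. Consider a maximal run of consecutive epochs in which its power is below $u$.

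- The run ends with an empty battery. Otherwise some energy could be brought forward from the next epoch, or simply spent if there is no next epoch.
- The run starts at time zero or with a full battery. Otherwise some energy could be postponed from the preceding epoch.
- An arrival overflows only if it finds the battery empty. Otherwise more energy could be spent just before it.

No schedule can therefore spend more energy during such a run. Outside these runs $\min\{p,u\}=u$, which proves the fact.

The maximum of $\int\min\{p,u\}$ is also attained by using power $u$ whenever the battery is nonempty. Indeed, among schedules bounded by $u$, this one has the lowest battery level and the least overflow. The expected maximum is superadditive in $n$, so this policy has a limiting spending rate $\bar p(u)$. Its overflow and shortage rates are

$$\bar w(u)=\mu-\bar p(u),\qquad \bar\sigma(u)=u-\bar p(u).$$

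By the maximization property, $\bar w$ is non-increasing and $\bar\sigma$ is non-decreasing.

Now $r(p)=\int_0^\infty\min\{p,u\}(1+u)^{-2}du$. Optimal schedules for long blocks can be concatenated, since a schedule that is feasible from an empty battery is feasible from any level. Dominated convergence gives

$$\Delta_{\rm off}(B)=\int_0^\infty\frac{H(u)}{(1+u)^2}\,du,\qquad H=\min\{\bar w,\bar\sigma\}.\tag{22}$$

Write $d=u-\mu=\bar\sigma-\bar w$, $\xi=Y-u\ell$ and $\sigma=(u\ell-b)^+$. If $h'(x)=\psi(x/B)$, one step of the constant-power policy satisfies

$$h(b+\xi)-h(b')=\int_B^{B+w}\psi(z/B)\,dz-\int_{Y-\sigma}^{Y}\psi(z/B)\,dz .\tag{23}$$

*Step 2: Powers close to $\mu$.* Let $d=y\sqrt N$ with $y$ fixed, and put $\bar v=\sqrt2k/\theta$. Take $\psi$ bounded, Lipschitz and $C^1$, with $\psi(0)=0$ and $\psi(1)=1$. The right side of (23) equals $w$, up to an error of at most

$$C\rho_B(w+\sigma)+CZ\mathbf 1\{Z>\rho_BB\}.$$

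Dividing (16) by $\theta\sqrt{2N}$ gives

$$\mathbb Eh(b+\xi)-h(b)=\eta\sqrt N\,\big[-y\psi(s)+\tfrac12\bar v\psi'(s)+o(1)\big].$$

Suppose that $-y\psi+\bar v\psi'/2$ is constant on $[0,1]$. Averaging over epochs and using (15) then shows that $\bar w/\sqrt N$ tends to this constant.

For $y=0$, take $\psi(s)=s$ on $[0,1]$. This gives $H(u)\le H(\mu)=(\bar v/2+o(1))\sqrt N$ for all $u$. For $y\ne0$ and $\bar v>0$, take $\psi(s)=(e^{2ys/\bar v}-1)/(e^{2y/\bar v}-1)$ on $[0,1]$. This gives

$$\frac{H(\mu+y\sqrt N)}{\sqrt N}\to\frac{|y|}{e^{2|y|/\bar v}-1}.$$

Divide the contribution of $|d|\le K\sqrt N$ to (22) by $N$, and let $B\to\infty$ and then $K\to\infty$. By bounded convergence, the limit is

$$\theta^2\int_{\mathbb R}\frac{|y|\,dy}{e^{2|y|/\bar v}-1}=\frac{\pi^2k^2}6 .\tag{24}$$

If $k=0$, the bound on $H(\mu)$ gives the same conclusion.

*Step 3: The remaining powers.* Let $\chi$ be non-decreasing and Lipschitz, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Use $\psi=\chi$ if $d>0$, and $\psi(s)=1-\chi(1-s)$ if $d<0$. With $\pm$ denoting the sign of $d$, define

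$$\Phi_\chi(t)=-|d|\chi(t)+\frac1\eta\,\mathbb E\int_0^{\pm\xi}\big[\chi(t+z/B)-\chi(t)\big]dz .$$

The right side of (23) is at least $w-\sigma\psi(Y/B)$. Averaging, and using $\bar\sigma=\bar w+d$, we get

$$(1-\epsilon_B)H(u)\le\sup_{[0,1]}\Phi_\chi+\epsilon_Bd^+,\qquad \epsilon_B=\mathbb E\psi(Y/B)\to0 .\tag{25}$$

Choose an integer $m\ge3$ with $2^{m-1}\ge2C_0$. By (5) and (6),

$$\mathbb E\big[Z\min\{1,Z/B\}^{m-1}\big]\le\sum_{i\ge0}2^{-i(m-1)}\,\mathbb E[Z;Z>2^{-i-1}B]\le CN .\tag{26}$$

For $0<\delta\le1$, let $\chi_\delta=\gamma^m$, where $\gamma(t)=\min\{1,(t-1+\delta)^+/\delta\}$. With $\tau=\min\{1,|t'|\}$, we have

$$|\chi_\delta(t+t')-\chi_\delta(t)|\le C\big(\gamma(t)^{m-1}\tau+\tau^m\big).$$

For $|d|\ge\sqrt N$, it follows from (26) and $a(B)\le\sqrt N$ that

$$\Phi_{\chi_\delta}\le-|d|\gamma^m+C\sqrt N\gamma^{m-1}+CN\le C\big(N^{3/2}/d^2+N\big).\tag{27}$$

Here $C$ depends on $\delta$ and on an upper bound for $u$. For $d>0$, (26) also gives $\epsilon_B\le CN/B$.

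Take $\delta=1$ and a small $\epsilon>0$. By (25) and (27), the range $K\sqrt N\le|d|\le\epsilon$ contributes at most $CN(1/K+\epsilon)$ to (22). By monotonicity, $H(u)\le C(\epsilon)N$ for all $|d|\ge\epsilon$.

Finally, fix $u\ne\mu$. Put $Y_u=Y$ if $u>\mu$, and $Y_u=u\ell$ if $u<\mu$. We claim that

$$\eta H(u)=\mathbb E(Y_u-B)^++o(N).\tag{28}$$

The lower bound holds because $w\ge(Y-B)^+$ and $\sigma\ge(u\ell-B)^+$. For the upper bound, take $\delta<1/4$ and

$$\chi(t)=(1-K'N)\chi_\delta(t)+K'N\min\{1,t^+/\delta\}.$$

Then $\epsilon_Bd^+=o(N)$, and the second summand adds $-K'N|d|\min\{1,t/\delta\}+o(N)$ to $\Phi_\chi$. For a large constant $K'$, (27) therefore gives $\Phi_\chi\le0$ on $[\delta,1]$.

On $[0,\delta]$, the inequality $\pm\xi\le Y_u$ and (6) give

$$\eta\Phi_\chi\le\mathbb E\big(Y_u-(1-2\delta)B\big)^++o(N)\le\mathbb E(Y_u-B)^++C\delta N+o(N),$$

with $C$ independent of $\delta$. Letting $\delta\to0$ proves (28).

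By Taylor's formula, $g(p)=\int_p^\mu(u-p)(1+u)^{-2}du$ for $p\le\mu$. Hence

$$\frac1\eta\int_0^\mu\frac{\mathbb E(u\ell-B)^+}{(1+u)^2}du=W^\circ(B),\qquad \frac1\eta\int_\mu^\infty\frac{\mathbb E(Y-B)^+}{(1+u)^2}du=U(B).\tag{29}$$

By (28) and dominated convergence, the range $|d|\ge\epsilon$ contributes $W^\circ(B)+U(B)+O(\epsilon N)+o(N)$ to (22). Combining this with (24), and letting $\epsilon\to0$ and $K\to\infty$, proves (21). ∎

### D. Remarks and discussion

To evaluate these formulas, put $T(B)=\mathbb E(\ell-B)^+/\eta$ and

$$\omega_\alpha=\Big[\int_0^\mu\Big(\frac1{1+p}-\theta\Big)^{1/\alpha}dp\Big]^\alpha,\qquad \omega_\alpha^\circ=\int_0^\mu\frac{p^\alpha}{(1+p)^2}\,dp .$$

When $X$ has finite variance, let $\kappa=\theta^2(\operatorname{Var}X)^2/(2\eta^2)$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$.

**Corollary 1:** In the model of Section II, assume $\mathbb EY^3<\infty$.

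(i) If $S(t)=o(t^{-3})$, then

$$\Delta_{\rm on}\sim\Delta_{\rm id}\sim6\,\Delta_{\rm off}\sim\frac{\pi^2\kappa}{B^2}.$$

(ii) If $S(t)\sim ct^{-3}$ with $c>0$, then

$$\Delta_{\rm on}\sim\frac{j_\nu^2\,\kappa}{B^2},\qquad \nu=\sqrt{\frac14+\frac{c\,\omega_3}{2\eta\kappa}},\qquad \Delta_{\rm off}\sim\Big(\frac{\pi^2\kappa}6+\frac{c\,\omega_3^\circ}{2\eta}\Big)\frac1{B^2}.$$

The formula for $\Delta_{\rm id}$ is that of $\Delta_{\rm on}$, with $\omega_3^\circ$ in place of $\omega_3$.

(iii) If $S$ is regularly varying with index $-\alpha$, where $1\le\alpha<3$ and $\eta<\infty$, then

$$\Delta_{\rm on}\sim\omega_\alpha T(B),\qquad \Delta_{\rm id}\sim\Delta_{\rm off}\sim\omega_\alpha^\circ T(B).$$

*Proof:* In all three cases (5) holds and $U(x)=o(x^{-2})$. We use the inversion and Karamata theorems for regularly varying functions [14, Ch. 1].

Suppose that $S$ is regularly varying with index $-\alpha$. Then $S^{\leftarrow}(z)=|\{t\ge0:S(t)>z\}|$ is regularly varying at zero with index $-1/\alpha$. Integrating (8) by level sets and using dominated convergence,

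$$b=\int_0^\mu S^{\leftarrow}\Big(\frac\lambda{(1+p)^{-1}-\theta}\Big)dp\sim\omega_\alpha^{1/\alpha}S^{\leftarrow}(\lambda).$$

Hence $\lambda\sim\omega_\alpha S(b)$. Integrating the subgradient $-\lambda/\eta$ gives $W(b)\sim\omega_\alpha T(b)$. Since $T$ has index $1-\alpha$, (29) gives $W^\circ(b)\sim\omega_\alpha^\circ T(b)$.

In (i) and (ii), $N$ is of order $B^{-2}$ and $\kappa_B\to\kappa$. Up to this normalization, (12) is the lowest eigenvalue of

$$\kappa\Big(-\frac{d^2}{ds^2}+\frac{\nu^2-1/4}{s^2}\Big)\quad\text{on }(0,1),$$

with $\nu=1/2$ in (i). Its positive eigenfunction is $\sqrt s\,J_\nu(j_\nu s)$, with eigenvalue $\kappa j_\nu^2$, and $j_{1/2}=\pi$.

In (iii), we have $v_B/B=O(T(B))$ if $\alpha<2$, and $v_B=B^{o(1)}$ if $\alpha\ge2$. In both cases $\kappa_B/B^2=o(T(B))$. Thus $k=0$, $\bar U=0$ and $L=\bar W(1)$.

The offline statements follow from Theorem 2. ∎

The value of the ideal benchmark's information therefore changes at $\alpha=3$. In case (i), knowing the next arrival time recovers a vanishing fraction of the gap to the offline optimum. In case (iii), it attains the offline loss to first order, and the amounts affect the constants only through their mean.

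**Corollary 2:** In the model of Section II, without assuming (5), each of the three losses is $O(B^{-2})$ if and only if $\mathbb P(\ell>x)+\mathbb P(Y>x)=O(x^{-3})$.

*Proof:* The tail bound implies (5) and $N(B)=O(B^{-2})$. Theorem 1 then bounds $\Delta_{\rm on}$, which is the largest of the three losses.

Conversely, every policy spends at most $B$ in an epoch and has $w_j\ge(Y_j-B)^+$. By (3) and Jensen's inequality, its loss is at least $W^\circ(B)+U(B)$. A loss $O(B^{-2})$ thus forces $Q(x)=O(x^{-2})$ by (10). Finally, $\mathbb P(Z>2x)\le Q(x)/x$. ∎

## IV. NUMERICAL EXAMPLES

### A. Case study: exponential intervals

Take exponential epochs, as in [1]. Let the amounts have a finite third moment and coefficient of variation $c_Y$. Corollary 1(i) gives

$$\Delta_{\rm on}\sim\Delta_{\rm id}\sim\frac{\pi^2}2\Big(\frac\mu{1+\mu}\Big)^2(1+c_Y^2)^2\Big(\frac{\mathbb EY}B\Big)^2 .$$

In the single-epoch comparison of [1], the gap to the ideal node is 20–27%. Once energy is managed across epochs with a large battery, the two nodes have the same leading loss.

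### B. Case study: Pareto intervals

Let $S(t)=(1+t/2)^{-3}$ and $Y\equiv1$. Then $\eta=\mu=1$, $c=8$, $\kappa=9/8$ and

$$\omega_3=\frac12\Big(\frac{2\ln2}3+\frac{2\pi}{3\sqrt3}-1\Big)^3\approx0.151 .$$

Hence $\nu\approx0.89$ and $j_\nu\approx3.68$. The asymptotic online loss is about 37% above the Brownian prediction $\pi^2\kappa/B^2$, although the variance is finite.

For $\alpha=2$ and $\mathbb EY^3<\infty$, the constants are

$$\omega_2=(1+\mu)\Big(\arctan\sqrt\mu-\frac{\sqrt\mu}{1+\mu}\Big)^2,\qquad \omega_2^\circ=\mu+\frac\mu{1+\mu}-2\ln(1+\mu).$$

With a Pareto tail of this exponent, the loss decays as $1/B$. To reach the same small loss, an online node thus needs asymptotically $\omega_2/\omega_2^\circ$ times the battery of an ideal or offline node. This factor is about $1.43$ at $\mu=1$. It tends to $4/3$ as $\mu\to0$ and to $\pi^2/4$ as $\mu\to\infty$.

## V. CONCLUSIONS

For renewal arrivals with independent i.i.d. amounts, finite means and the doubling condition (5), we determined the leading large-battery throughput loss of online, ideal and offline nodes. The single-epoch problem of [1], with a price on leftover energy, supplies the potential of an operator whose ground state gives the online loss. For amounts with finite third moment, an interval tail exponent of three separates losses caused by accumulated fluctuations from losses caused by single droughts. The results are first-order in $B$ and assume known laws. Exact constants without (5), or with amounts that depend on the intervals, remain open.
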